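\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,shuffle,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{nota}[thm]{Notation}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fg}{\mathfrak{g}}
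\newcommand{\fj}{\mathfrak{j}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\VSig}{\mathrm{VSig}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\begin{document}

\title[The algebraic structure of the Volterra signature]{The algebraic structure of the Volterra signature: a Lie--Jordan--associative trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The logarithm of a path signature lies in the free Lie algebra, and the shuffle identities expressing this fact generate all relations among iterated integrals. We determine the corresponding structure of the \emph{Volterra signature} for every integrable scalar convolution kernel $k$ that does not vanish near the origin. The Zariski closure of the set of truncated Volterra signatures is always a group, and only three groups occur. The Lie algebra is the free \emph{Lie} algebra if $k$ is constant. It is $\cJ+[\cJ,\cJ]$, where $\cJ$ is the free special \emph{Jordan} algebra, if $k(t)$ is a multiple of $t$ or of $1-e^{-\lambda t}$. For every other kernel it is the free \emph{associative} algebra, so that the Volterra signature satisfies no polynomial identity at all. We then prove that the shuffle identities survive as \emph{inequalities} if and only if $k$ or $-k$ is completely positive, and that this is the case exactly when every Volterra signature is the expected signature of a random path. For all non-constant completely positive kernels, and for fractional kernels of order $\beta\in(0,3]\setminus\{1\}$, we show that only constant paths have trivial Volterra signature.
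\end{abstract}

\maketitle

\section{Introduction}

A system with \emph{memory} weighs each past increment of its input according to its age. The basic linear model of such a system, driven by a signal $x:[0,T]\to\RR^d$, is the Volterra equation
\begin{equation}\label{eq:intro}
y_t=y_0+\sum_{i=1}^d\int_0^t k(t-r)\,A_iy_r\dd x^i_r .
\end{equation}
Picard iteration expands $y_T$ into iterated integrals of $x$ weighted by the kernel $k$. These integrals appeared in the rough path theory of Harang and Tindel \cite{HT}. Under the name \emph{Volterra signature}, they were developed into a feature map for time series by Hager, Harang, Pelizzari and Tindel \cite{HHPT,HHPT2}.

For $k\equiv1$ one obtains the classical signature, whose algebraic structure is completely known. It satisfies the shuffle identities, or equivalently its logarithm is a Lie series \cite{Chen}. By Chow's theorem \cite{Chow} there are no further relations. By the theorem of Hambly and Lyons \cite{HL} it is trivial exactly for tree-like paths. For other kernels the shuffle identities fail in general \cite{HT}. This leaves open whether some deformation of them holds, or some different family of relations at higher levels. Two of the questions raised in \cite[Section~1]{HHPT} are to find the precise algebraic structure of the Volterra signature, and to describe the paths on which it is trivial.

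This article settles the first question for scalar convolution kernels, in the sense that it finds all polynomial identities. It settles the second one for a class containing all completely monotone kernels. We write $\bS(x)$ for the Volterra signature of $x$ at time $T$. The results are as follows.

\begin{itemize}
\item \emph{Polynomial identities.} Let $k\in L^1(0,T)$ be any kernel that does not vanish near $0$. Theorem~\ref{thm:main} states that the truncated Volterra signatures lie in a nilpotent Lie group and fill a subset of it with non-empty interior. The Lie algebra of this group is the truncation of
\[
\begin{cases}
\text{the free Lie algebra}&\text{if $k$ is constant},\\
\cJ+[\cJ,\cJ]&\text{if $k(t)$ is a multiple of $t$ or of $1-e^{-\lambda t}$},\\
\text{the free associative algebra}&\text{in all other cases},
\end{cases}
\]
where $\cJ$ is the free special Jordan algebra. No regularity of $k$ is assumed. The third case contains the exponential kernels $e^{-\lambda t}$, $\lambda\ne0$, and the fractional kernels of order $\beta\notin\{1,2\}$. For these kernels all coordinates of $\bS(x)$ are algebraically independent.

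\item \emph{Shuffle inequalities.} In the absence of identities, the Volterra signature can still be constrained by convexity. Theorem~\ref{thm:positive} states that
\[
\la \ell\shuffle\ell,\bS(x)\ra\ \ge\ \la\ell,\bS(x)\ra^2\qquad\text{for all $\ell$ and $x$}
\]
if and only if $k$ or $-k$ is completely positive. In that case $\bS(x)$ is the expected classical signature of a random path, which is obtained by reading $x$ along a subordinator.

\item \emph{Applications.} For non-constant completely positive kernels, and for fractional kernels of order $1<\beta\le3$, the first two levels of $\bS(x)$ already distinguish every non-constant Lipschitz path from the constant one (Theorem~\ref{thm:null}). For singular fractional kernels, no approximation of Brownian motion by Lipschitz paths has a convergent second level (Corollary~\ref{cor:WZ}). Finally, the non-constant coordinates of the time-augmented fractional Volterra signature are algebraically independent if and only if $\beta$ is irrational (Proposition~\ref{prop:time}).
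\end{itemize}

The proof of the trichotomy has two unrelated halves. If $k$ has a finite state space, then $\bS(x)$ is a matrix coefficient of the solution of an ordinary differential equation, and the problem becomes a computation of Lie brackets. The Jordan case is the one in which the coefficients of this equation span $\fsl_2$. If $k$ has no finite state space, we show that no linear combination of coordinates of a given level is a finite sum of products of polynomial functionals of lower degree. A principle from commutative algebra turns this linear statement into algebraic independence.

The results apply to the matrix kernels $K(t,s)=k(t-s)A$, since $\VSig(x;kA)=\VSig(Ax;k)$. We do not treat the more general matrix-valued and non-convolution kernels allowed in \cite{HHPT}. The description of the paths with trivial Volterra signature also remains open outside the classes of Theorem~\ref{thm:null}, in particular for oscillating kernels and for $\beta>3$.

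\medskip
\noindent\textbf{Related literature.}
Earlier work obtains algebraic structure by enlarging the family of iterated integrals. Bruned and Katsetsiadis \cite{BK} index them by rooted trees. Ali, Feng and Tindel \cite{AFT} and Cuchiero, Hager, Pachschw\"oll and Pelizzari \cite{CHPP} introduce geometric Volterra signatures, in which a kernel may join two non-consecutive times, and prove shuffle identities for them. Guo, Gustavson and Li \cite{GGL} derive twisted Rota--Baxter identities for separable kernels. In these results a product of coordinates of $\bS(x)$ is expressed through additional integrals. Theorem~\ref{thm:main} concerns the relations among the coordinates themselves, and shows that some enlargement is unavoidable. For $k\equiv1$, Zariski closures of sets of signatures are studied in \cite{AFS}.

Our tools come from several places. Lemma~\ref{lem:ESS} is due to Erman, Sam and Snowden \cite{ESS}, and goes back to the notion of strength of Ananyan and Hochster \cite{AH}. The dimension count in Lemma~\ref{lem:criterion} is the standard lower bound for strength, related to the geometric rank of \cite{KMZ}. Lemma~\ref{lem:realization} is an accessibility argument in the style of Sussmann and Jurdjevic \cite{SJ}. The passage from $\fsl_2$ to Jordan algebras is the construction of Tits \cite{Tits}, and symmetric products are known to govern second-order control systems by the work of Lewis and Murray \cite{LM}. The representation as an expected signature is a tensor-valued form of Kac's moment formula \cite{FP}, and it extends the formula for $k(t)=e^{-\lambda t}$ in \cite[Section~2.4]{HHPT}. Its converse is close in spirit to Alfonsi's study of nonnegativity preserving kernels \cite{Alf}.

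\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:identities} states and proves the trichotomy. Section~\ref{sec:positive} characterizes the kernels for which the shuffle inequalities hold and computes the defect at level two. Section~\ref{sec:applications} contains the applications.

\section{Polynomial identities of the Volterra signature}\label{sec:identities}

In this section we determine all polynomial relations among the coordinates of the Volterra signature. After fixing notation we state the main theorem and reduce it to a count of algebraically independent coordinates. The count is carried out for finite state space kernels in Section~\ref{sec:fss}, and for all other kernels in Section~\ref{sec:infinite}.

\subsection{Preliminaries}

Fix $T>0$ and $V=\RR^d$ with basis $e_1,\dots,e_d$. We write $T((V))=\prod_{n\ge0}V^{\otimes n}$ and denote its product by juxtaposition. The map $\pi_{\le N}$ is the projection onto the truncated algebra $T^N(V)$. For a word $w=i_1\cdots i_n$ of length $|w|=n$, the coefficient of $e_{i_1}\cdots e_{i_n}$ in $\mathbf a\in T((V))$ is $\mathbf a^w=\la w,\mathbf a\ra$. The pairing is extended to finite linear combinations $\ell$ of words. The \emph{reversal} $\mathbf a\mapsto\mathbf a^*$ is the linear map with $(v_1\cdots v_n)^*=v_n\cdots v_1$. The signature of a Lipschitz path $X$ satisfies
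\begin{equation}\label{eq:shuffle}
\la\ell\shuffle\ell',\Sig(X)\ra=\la\ell,\Sig(X)\ra\la\ell',\Sig(X)\ra,
\end{equation}
where $\shuffle$ is the shuffle product. All paths are Lipschitz and start at $0$, unless stated otherwise. Convolution is $(g*h)(t)=\int_0^tg(t-r)h(r)\dd r$. The following assumption is in force throughout.

\begin{hyp}\label{hyp}
The kernel $k$ is a real function in $L^1(0,T)$, and there is no $\varepsilon>0$ such that $k=0$ almost everywhere on $(0,\varepsilon)$.
\end{hyp}

Kernels that agree almost everywhere are identified. For the kernels excluded by Hypothesis~\ref{hyp}, only finitely many levels of the Volterra signature are non-zero. The fractional kernel of order $\beta>0$ is $k_\beta(t)=t^{\beta-1}/\Gamma(\beta)$.

\begin{defn}[\cite{HT,HHPT}]
The \emph{Volterra signature} $\bS(x)=\VSig(x;k)^T_{0,T}$ of a path $x:[0,T]\to V$ is the element of $T((V))$ with constant term $1$ and coordinates
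\begin{equation}\label{eq:S}
\bS^{i_1\cdots i_n}(x)=\int_{0<r_1<\dots<r_n<T}\ \prod_{l=1}^nk(r_{l+1}-r_l)\dd x^{i_l}_{r_l},\qquad r_{n+1}=T .
\end{equation}
\end{defn}

It is convenient to measure time backwards from $T$.

\begin{nota}\label{nota:R}
Set $\kappa_n(s)=k(s_1)k(s_2-s_1)\cdots k(s_n-s_{n-1})$ if $0<s_1<\dots<s_n<T$, and $\kappa_n(s)=0$ otherwise. For $f\in L^\infty((0,T);V)$ let
\[
\bR(f)=1+\sum_{n\ge1}\int_{(0,T)^n}\kappa_n(s)\,f(s_1)\cdots f(s_n)\dd s .
\]
Then $\bS(x)=\bR(f)^*$ for $f(s)=\dot x_{T-s}$.
\end{nota}

We next introduce three graded Lie algebras, all with bracket $[u,v]=uv-vu$.

\begin{defn}
Let $\ft=\bigoplus_{n\ge1}V^{\otimes n}$, and let $\fl\subset\ft$ be the Lie algebra generated by $V$. The \emph{free special Jordan algebra} $\cJ$ is the smallest subspace of $\ft$ that contains $V$ and is closed under $u\circ v=\frac12(uv+vu)$. We set $\fj=\cJ+[\cJ,\cJ]$.
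\end{defn}

Expanding both sides shows that
\begin{equation}\label{eq:triple}
[[u,v],w]=4\,u\circ(v\circ w)-4\,v\circ(u\circ w).
\end{equation}
Hence $[[\cJ,\cJ],\cJ]\subset\cJ$, and by the Jacobi identity both $[\cJ,\cJ]$ and $\fj$ are Lie algebras. We have $\fl\subset\fj\subset\ft$. Reversal fixes $\cJ$ pointwise and maps each of $\fl,\fj,\ft$ onto itself.

\subsection{The three types of kernels}

\begin{defn}\label{def:types}
The kernel $k$ is of \emph{Lie type} if it is constant. It is of \emph{Jordan type} if
\begin{equation}\label{eq:jordan}
k(t)=a\int_0^te^{-\lambda r}\dd r\qquad\text{for some }a\ne0,\ \lambda\in\RR .
\end{equation}
Otherwise it is of \emph{associative type}. We set $\fg(k)=\fl$, $\fj$ or $\ft$ accordingly, and
\[
G^N(k)=\exp\big(\pi_{\le N}\fg(k)\big)\subset T^N(V).
\]
\end{defn}

The set $G^N(k)$ is a nilpotent Lie group, and the polynomial maps $\exp$ and $\log$ identify it with a vector space. We can now state the main result.

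\begin{thm}\label{thm:main}
Let $k$ satisfy Hypothesis~\ref{hyp} and let $d,N\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For every path $x$ we have $\pi_{\le N}\bS(x)\in G^N(k)$.
\item Let $E_j$ be the space of paths that are piecewise linear on the uniform grid of mesh $2^{-j}T$. For all large $j$, the map $\pi_{\le N}\bS:E_j\to G^N(k)$ is a submersion outside a proper algebraic subset of $E_j$.
\end{enumerate}
In particular, the truncated Volterra signatures fill a subset of $G^N(k)$ with non-empty interior. A polynomial on $T^N(V)$ vanishes on all of them if and only if it vanishes on $G^N(k)$.
\end{thm}

\begin{example}
The kernel $k_\beta$ is of Lie type for $\beta=1$, of Jordan type for $\beta=2$, and of associative type for every other $\beta$, including $\beta=3,4,\dots$. For $\lambda\neq0$, the kernel $1+ce^{-\lambda t}$ is of associative type unless $c\in\{0,-1\}$. For the kernel \eqref{eq:jordan}, equation \eqref{eq:intro} is the equation of motion $\ddot y+\lambda\dot y=a\sum_i\dot x^iA_iy$ of a particle starting at rest.
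\end{example}

\begin{rem}
For a kernel of associative type, the truncated Volterra signature has $d+d^2+\dots+d^N$ degrees of freedom, so it admits no compression analogous to the log-signature. For $d=1$ we have $\fj=\ft$. Considering paths along $e_1$, we see that $(\bS^1)^2$ is not a linear functional of $\bS$ for any non-constant kernel. Thus no product on words, even one depending on $k$ and $T$, can restore \eqref{eq:shuffle}.
\end{rem}

\begin{example}
Kernels of Jordan type do satisfy identities. Let $\omega_n$ be the image of the $n$-th level of $\bS(x)$ in the exterior algebra of $V$. The image of $\fj$ in that algebra is $V\oplus\bigwedge^2V$. Hence (i) gives $\sum_n\omega_n=\exp(\omega_1+\omega_2)$, that is,
\[
\omega_{2n}=\frac{\omega_2^{\wedge n}}{n!},\qquad \omega_{2n+1}=\omega_1\wedge\omega_{2n}.
\]
For $k\equiv1$ these are the Pfaffian formulas of de Bruijn \cite{dB}. There are identities for $d=2$ as well. Let $\ell$ be the sum of the six cyclic rotations of the word $112122$, minus the sum of those of its reversal. Then $\ell\ne0$. It annihilates commutators because it is invariant under rotation, and it annihilates $\cJ$ because it is odd under reversal. Hence $\la\ell,\log\bS(x)\ra=0$. Since also $e_1e_1\in\fj\setminus\fl$, the three Lie algebras are distinct for every $d\ge2$.
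\end{example}

The group $G^N(k)$ is stable under reversal, so we may prove Theorem~\ref{thm:main} for $\bR$ in place of $\bS$. Let $\rho_N$ be the largest number of algebraically independent functionals among $f\mapsto\bR^w(f)$, $1\le|w|\le N$.

\begin{lem}\label{lem:reduction}
If part (i) of Theorem~\ref{thm:main} holds and $\rho_N\ge\dim G^N(k)$, then part (ii) holds.
\end{lem}

\begin{proof}
Choose $M=\dim G^N(k)$ algebraically independent coordinates of $\bR$. Let $\mathcal I_j\subset\RR[X_1,\dots,X_M]$ be the ideal of the relations that they satisfy on step functions of mesh $2^{-j}T$. These ideals decrease, and they are prime because the polynomial functions on a vector space form a domain. Every $f\in L^\infty$ is the bounded almost everywhere limit of its dyadic averages, so $\bigcap_j\mathcal I_j=0$ by dominated convergence. A chain of prime ideals in $\RR[X_1,\dots,X_M]$ has length at most $M$, and thus $\mathcal I_j=0$ for large $j$. By the Jacobian criterion for algebraic independence, some $M\times M$ minor of the Jacobian matrix is then a non-zero polynomial. Outside its zero set, the map has rank $M$.
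\end{proof}

\subsection{Finite state space kernels}\label{sec:fss}

An \emph{exponential polynomial} is a solution of a homogeneous linear differential equation with constant coefficients. Equivalently, it has the form $t\mapsto c^\top e^{\Lambda t}b$ for a matrix $\Lambda$ and vectors $b,c$. These are the scalar finite state space kernels of \cite[Section~2.4]{HHPT}. In this subsection $k$ is such a kernel, extended analytically to $\RR$. We work in $T^N(V)$ and omit $\pi_{\le N}$ from the notation.

\begin{defn}
A \emph{realization} of $k$ consists of a real analytic map $A:\RR\to\RR^{R\times R}$ and vectors $p,q\in\RR^R$ such that $p^\top q=1$ and
\begin{equation}\label{eq:realization}
p^\top A(s_1)\cdots A(s_n)q=k(s_1)k(s_2-s_1)\cdots k(s_n-s_{n-1}),\qquad n\ge1,\ s\in\RR^n .
\end{equation}
\end{defn}

A realization always exists. Indeed, replace $\Lambda,b,c$ by $\Lambda\oplus0$, $b\oplus0$, $c\oplus1$, and take $A(s)=e^{\Lambda s}bc^\top e^{-\Lambda s}$, $p=c$ and $q=0\oplus1$.

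Consider the algebra of $R\times R$ matrices with entries in $T^N(V)$, and write $X\otimes u$ for the matrix with entries $X_{ij}u$. Let $\fm$ be the Lie algebra generated by all $A(s)\otimes v$ with $s\in\RR$ and $v\in V$. It is nilpotent and graded by tensor level. Put $\Theta(M)=p^\top Mq\in T^N(V)$.

\begin{lem}\label{lem:realization}
For any realization, $\bR(f)\in\Theta(\exp\fm)$ for all $f$, and $\rho_N\ge\dim\Theta(\fm)$.
\end{lem}

\begin{proof}
Let $M(f)$ be the value at time $T$ of the solution of
\[
\dot M_s=M_s\,\big(A(s)\otimes f(s)\big),\qquad M_0=\Id .
\]
The coefficients lie in $\fm$, so $M(f)\in\exp\fm$. Picard iteration and \eqref{eq:realization} give $\bR(f)=\Theta(M(f))$.

Let $H$ be a polynomial vanishing on all $\bR(f)$. Take $0<s_1<\dots<s_m<T$, vectors $v_j\in V$, and $f=\varepsilon^{-1}\sum_j1_{(s_j,s_j+\varepsilon)}v_j$. Letting $\varepsilon\to0$, we find that $H\circ\Theta$ vanishes at
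\[
\exp\big(A(s_1)\otimes v_1\big)\cdots\exp\big(A(s_m)\otimes v_m\big).
\]
By analyticity this remains true for all $s\in\RR^m$. These products form the group generated by a family of one-parameter subgroups whose generators generate $\fm$. By Chow's theorem that group is $\exp\fm$. Thus every relation among the coordinates of $\bR$ is also satisfied by the coordinates of the polynomial map $\Theta\circ\exp$ on $\fm$. The differential of this map at $0$ has rank $\dim\Theta(\fm)$, so at least that many of its coordinates are algebraically independent.
\end{proof}

We first treat the two exceptional types.

\begin{prop}\label{prop:jordan}
If $k$ is of Lie or Jordan type, then $\bR(f)\in G^N(k)$ for all $f$, and $\rho_N\ge\dim G^N(k)$.
\end{prop}

\begin{proof}
For $k\equiv a$, take $R=1$, $A\equiv a$ and $p=q=1$. Then $\fm=\fl$ and Lemma~\ref{lem:realization} gives the claim.

Let $k$ be given by \eqref{eq:jordan} and put $\theta(s)=a\int_0^se^{\lambda r}\dd r$, so that
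\begin{equation}\label{eq:theta}
k(t-s)=e^{-\lambda t}\big(\theta(t)-\theta(s)\big).
\end{equation}
By \eqref{eq:theta}, a realization is given by $p=q=(1,0)^\top$ and
\[
A(s)=e^{-\lambda s}\begin{pmatrix}\theta(s)\\1\end{pmatrix}\begin{pmatrix}1&-\theta(s)\end{pmatrix}
=e^{-\lambda s}\begin{pmatrix}\theta(s)&-\theta(s)^2\\1&-\theta(s)\end{pmatrix}.
\]
These matrices span $\fsl_2$, so $\fm$ is generated by $\fsl_2\otimes V$. We claim that
\begin{equation}\label{eq:tits}
\fm=(\fsl_2\otimes\cJ)\oplus(\Id\otimes[\cJ,\cJ]).
\end{equation}
For $X,Y\in\fsl_2$ we have $XY+YX=\operatorname{tr}(XY)\Id$, and therefore
\begin{equation}\label{eq:bracket}
[X\otimes u,Y\otimes v]=[X,Y]\otimes(u\circ v)+\tfrac12\operatorname{tr}(XY)\,\Id\otimes[u,v].
\end{equation}
By \eqref{eq:bracket} and \eqref{eq:triple}, the right-hand side of \eqref{eq:tits} is a Lie algebra, so it contains $\fm$. Conversely, add \eqref{eq:bracket} to the same identity with $u$ and $v$ exchanged. Since $[\fsl_2,\fsl_2]=\fsl_2$, the result shows that the space $\{u:\fsl_2\otimes u\subset\fm\}$ is closed under $\circ$. It therefore contains $\cJ$. Using \eqref{eq:bracket} once more gives $\Id\otimes[\cJ,\cJ]\subset\fm$, which proves \eqref{eq:tits}. As $\Theta$ extracts the upper left entry, we get $\Theta(\fm)=\fj$, and so $\rho_N\ge\dim G^N(k)$.

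It remains to show that $\Theta(\exp\fm)\subset\exp\fj$. By \eqref{eq:tits}, $\fm$ is the direct sum of its graded subspaces $\fm_-,\fm_0,\fm_+$ of strictly lower triangular, diagonal and strictly upper triangular matrices. Every $M\in\exp\fm$ can be written as
\[
M=\exp(Z_-)\exp(Z_0)\exp(Z_+),\qquad Z_\bullet\in\fm_\bullet .
\]
Indeed, by the Baker--Campbell--Hausdorff formula, level $n$ of the logarithm of the product is $Z^{(n)}_-+Z^{(n)}_0+Z^{(n)}_+$ plus an element of $\fm$ that depends only on lower levels. One can thus solve level by level. The outer factors are triangular with unit diagonal, so $M_{11}=\exp((Z_0)_{11})\in\exp\fj$.
\end{proof}

For all other exponential polynomials, suitable brackets isolate a single word.

\begin{prop}\label{prop:fss}
If $k$ is an exponential polynomial of associative type, then $\Theta(\fm)=\ft$. Consequently $\rho_N\ge\dim G^N(k)$.
\end{prop}

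\begin{proof}
Let $W$ be the span of the translates of $k$, and let $W'$ be the span of the functions $s\mapsto\phi(s)\psi(-s)$ with $\phi,\psi\in W$. Both spaces are finite-dimensional and translation invariant. For $v_1,\dots,v_n\in V$, expand the left-normed bracket as
\[
[\dots[[v_1,v_2],v_3],\dots,v_n]=\sum_{\sigma}\epsilon_\sigma\,v_{\sigma(1)}\cdots v_{\sigma(n)},\qquad\epsilon_\sigma\in\{0,\pm1\},
\]
where $\sigma$ runs over permutations. Each new letter is attached on the left or on the right. Hence the only term with $\sigma(1)=1$ is $v_1\cdots v_n$, and the only term with $\sigma(n)=1$ is $\pm v_n\cdots v_1$.

Apply $\Theta$ to the left-normed bracket of the elements $A(s_j+h)\otimes v_j$, and take linear combinations over $h\in\RR$. By \eqref{eq:realization}, the space $\Theta(\fm)$ contains
\begin{equation}\label{eq:L}
L(\phi,s)=\sum_\sigma\epsilon_\sigma\,\phi(s_{\sigma(1)})\prod_{j=1}^{n-1}k(s_{\sigma(j+1)}-s_{\sigma(j)})\ v_{\sigma(1)}\cdots v_{\sigma(n)}
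\end{equation}
for all $\phi\in W$ and $s\in\RR^n$. In particular $V\subset\Theta(\fm)$. Let $n\ge2$. Since the $v_j$ are arbitrary, it suffices to show that $\Theta(\fm)$ contains $v_1\cdots v_n$, or that it contains $v_n\cdots v_1$.

\emph{Case 1: $\dim W\ge3$, or $\dim W=2$ and $k(0)\ne0$.} Choose $b\in\RR$ with $k(b)k(-b)\ne0$, taking $b=0$ if $\dim W=2$. There is a non-zero $\phi\in W$ with $\phi(0)=\phi(b)=0$. Take $(s_2,s_3,s_4,\dots)=(0,b,0,\dots)$, and choose $s_1$ with $\phi(s_1)k(-s_1)\ne0$. Only the term with $\sigma(1)=1$ survives in \eqref{eq:L}, and $L(\phi,s)$ is a non-zero multiple of $v_1\cdots v_n$.

\emph{Case 2: $k\notin W'$.} Regard $L(k,s)$ as a function of $s_1$. The coefficient of every term with $\sigma(n)\ne1$ belongs to $W'$. The remaining term is $C\,k(s_1-s_2)\,v_n\cdots v_1$, where $C$ depends only on $s_2,\dots,s_n$, and we choose these so that $C\ne0$. Since $k(\cdot-s_2)\notin W'$, some finite linear combination of point evaluations in $s_1$ annihilates $W'$ but not $k(\cdot-s_2)$. Applying it to $L(k,s)$ gives $v_n\cdots v_1\in\Theta(\fm)$.

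Suppose finally that neither case applies, so that $W\subset W'$. If $\dim W=1$, then $k$ is an exponential and $W'$ consists of constants, so $k$ is constant. Otherwise $\dim W=2$ and $k(0)=0$. Then $W$ is the solution space of a real second-order equation, with characteristic roots $\zeta_1,\zeta_2\in\CC$. If $\zeta_1=\zeta_2$, then $W'$ consists of polynomials, so $\zeta_1=0$ and $k(t)=at$. If $\delta=\zeta_1-\zeta_2\ne0$, then $W\subset W'$ forces $\zeta_1,\zeta_2\in\{0,\delta,-\delta\}$. The pair $\{\delta,-\delta\}$ has difference $\pm2\delta$ and is excluded. Hence one root is $0$, the other is real, and $k$ has the form \eqref{eq:jordan}. In each case $k$ is not of associative type.
\end{proof}

\subsection{Kernels without a finite state space}\label{sec:infinite}

For the remaining kernels there is no differential equation to work with. We view the coordinates of $\bR$ as polynomials in infinitely many variables.

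\begin{defn}
Let $\cP_0=\RR$. For $n\ge1$, let $\cP_n$ be the space of functionals on $L^\infty((0,T);V)$ of the form
\[
f\mapsto\sum_{i_1,\dots,i_n}\int_{(0,T)^n}h_{i_1\cdots i_n}(s)\,f^{i_1}(s_1)\cdots f^{i_n}(s_n)\dd s,\qquad h_{i_1\cdots i_n}\in L^1 .
\]
Then $\cP=\bigoplus_n\cP_n$ is a graded algebra, stable under the directional derivatives $\partial_g$ for $g\in L^\infty((0,T);V)$. An element of $\cP_n$ is \emph{decomposable} if it is a finite sum of products of two homogeneous elements of positive degree. In $\cP_1$ only $0$ is decomposable.
\end{defn}

The next lemma is an instance of the polynomiality criterion of Erman, Sam and Snowden \cite{ESS}. We include the short proof.

\begin{lem}\label{lem:ESS}
Consider a family of homogeneous elements of $\cP$ of positive degree. If no non-trivial linear combination of members of equal degree is decomposable, then the family is algebraically independent.
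\end{lem}

\begin{proof}
Enlarge the family so that, for each $n\ge1$, its members of degree $n$ form a basis of $\cP_n$ modulo decomposable elements. By induction on the degree it generates $\cP$. Let $\mathcal Q$ be the graded polynomial ring with one variable for each member, of the same degree, and let $\ev:\mathcal Q\to\cP$ be the resulting surjection. Each $\partial_g$ lifts to a derivation $\tilde\partial_g$ of $\mathcal Q$ that lowers the degree by one.

Suppose that $\ker\ev\ne0$, and let $H$ be a non-zero homogeneous element of it of minimal degree $D$. By minimality, $\tilde\partial_gH=0$ for all $g$. Let $X_1,\dots,X_p$ be the variables of the highest degree $n$ that occur in $H$. Write
\[
H=\sum_{|\alpha|\le M}a_\alpha X^\alpha ,
\]
where $M\ge1$, some $a_\alpha$ with $|\alpha|=M$ is non-zero, and the $a_\alpha$ involve only variables of degree less than $n$. The elements $\tilde\partial_ga_\alpha$ and $\tilde\partial_gX_i$ also involve only such variables.

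For $|\alpha|=M$, the coefficient of $X^\alpha$ in $\tilde\partial_gH$ is $\tilde\partial_ga_\alpha$. Hence all directional derivatives of $\ev(a_\alpha)$ vanish, and $\ev(a_\alpha)$ is constant. If $a_\alpha$ had positive degree, it would lie in $\ker\ev$ and vanish by minimality. So these $a_\alpha$ are real numbers. Choose $\gamma$ with $|\gamma|=M-1$ and $a_{\gamma+1_i}\ne0$ for some $i$, where $1_i$ is the $i$-th unit multi-index. The coefficient of $X^\gamma$ in $\tilde\partial_gH$ is $\tilde\partial_gQ$, where
\[
Q=a_\gamma+\sum_{i=1}^p(\gamma_i+1)\,a_{\gamma+1_i}X_i .
\]
Thus $\ev(Q)$ is constant and homogeneous of degree $n$, so it is zero. But $\ev(a_\gamma)$ is decomposable, which contradicts the choice of the family.
\end{proof}

To verify the hypothesis of Lemma~\ref{lem:ESS} we pass to multilinear forms. Given $P\in\cP_n$ and letters $i_1,\dots,i_n$, there is a unique $F\in L^1((0,T)^n)$ such that, for all scalar $g_j\in L^\infty$, the coefficient of $\varepsilon_1\cdots\varepsilon_n$ in $P(\sum_j\varepsilon_jg_je_{i_j})$ equals $\int F(s)\prod_jg_j(s_j)\dd s$. We call $F$ a \emph{polarization} of $P$.

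\begin{lem}\label{lem:criterion}
Let $n\ge2$ and let $F$ be a polarization of $P\in\cP_n$. Suppose that for every $m\ge1$ there is a set of positive measure of arrays $(r_{i,b})\in(0,T)^{(n-1)\times m}$ with the following property. There exist $g_1,\dots,g_m\in L^\infty(0,T)$, depending on the array, such that the numbers
\[
C_{b_1\cdots b_n}=\int_0^TF(r_{1,b_1},\dots,r_{n-1,b_{n-1}},t)\,g_{b_n}(t)\dd t,\qquad 1\le b_1,\dots,b_n\le m,
\]
satisfy $C_{b\cdots b}\ne0$ for all $b$, and $C_{b_1\cdots b_n}=0$ unless $b_n=\max_{i<n}b_i$. Then $P$ is not decomposable.
\end{lem}

\begin{proof}
Suppose that $P$ is decomposable. Then, for some $q$ and almost every $s$,
\[
F(s)=\sum_{j=1}^qF_j\big((s_i)_{i\in U_j}\big)\,\widetilde F_j\big((s_i)_{i\notin U_j}\big),
\]
where the factors are integrable and the $U_j$ are non-empty proper subsets of $\{1,\dots,n\}$. Take $m>2q$. By Fubini's theorem, for almost every array this identity holds at all the points $(r_{1,b_1},\dots,r_{n-1,b_{n-1}},t)$ for almost every $t$, with factors that are integrable in $t$. Choose such an array which also has the property in the statement. Then the polynomial
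\[
C(\xi)=\sum C_{b_1\cdots b_n}\,\xi_{1,b_1}\cdots\xi_{n,b_n},\qquad\xi\in\CC^{n\times m},
\]
has the form $\sum_{j=1}^qC_j\widetilde C_j$, where $C_j$ and $\widetilde C_j$ are polynomials without constant term.

Let $Z\subset\CC^{n\times m}$ be the common zero set of $Q_b=\partial C/\partial\xi_{n,b}$, $1\le b\le m$. It contains the common zero set of the $2q$ polynomials $C_j,\widetilde C_j$, which is non-empty. Hence $\dim Z\ge nm-2q$. On the other hand, $Q_b$ depends only on the first $b$ columns of $\xi$. For any values of the first $b-1$ columns it is a non-zero polynomial in column $b$, because the coefficient of $\xi_{1,b}\cdots\xi_{n-1,b}$ is $C_{b\cdots b}$. Adding one column at a time and bounding the dimension of the fibres by $n-1$, we obtain $\dim Z\le m(n-1)$. Thus $m\le2q$, a contradiction.
\end{proof}

The functions $g_b$ will come from the linear independence of translates of $k$. Assume from now on that $k$ is not an exponential polynomial on $(0,T)$. By analytic continuation, there is then a point $t_0\in(0,T)$ such that $k$ is not an exponential polynomial on any neighbourhood of $t_0$. Fix $\varepsilon>0$ with
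\[
I:=(t_0-2\varepsilon,t_0+2\varepsilon)\subset(\varepsilon,T),
\]
and for $s\in[0,\varepsilon]$ let $\tau_sk=k(\cdot-s)|_I\in L^1(I)$.

\begin{lem}\label{lem:translates}
For every $M\ge1$ and almost every $s\in(0,\varepsilon)^M$, the functions $\tau_{s_1}k,\dots,\tau_{s_M}k$ are linearly independent.
\end{lem}

\begin{proof}
By Fubini's theorem and induction on $M$, it suffices to show that a finite-dimensional space $H\subset L^1(I)$ contains $\tau_sk$ for only finitely many $s$. Suppose that such values of $s$ accumulate at $s_*\in[0,\varepsilon]$. Let $\varphi\in C_c^\infty(I)$ annihilate $H$. The function $s\mapsto\int k(t)\varphi(t+s)\dd t$ is smooth and its zeros accumulate at $s_*$, so all its derivatives vanish there. Thus every distributional derivative of $\tau_{s_*}k$ annihilates all such $\varphi$, and therefore belongs to $H$. These derivatives are linearly dependent, so $\tau_{s_*}k$ is an exponential polynomial on $I$. This is impossible, since $I-s_*$ is a neighbourhood of $t_0$.
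\end{proof}

\begin{prop}\label{prop:infinite}
If $k$ is not an exponential polynomial on $(0,T)$, then the functionals $\bR^w$, $|w|\ge1$, are algebraically independent.
\end{prop}

\begin{proof}
Let $P=\sum_{|w|=n}\ell_w\bR^w$ with $\ell_{i_1\cdots i_n}\ne0$. By Lemma~\ref{lem:ESS} it suffices to show that $P$ is not decomposable. For $n=1$ this holds because $k\ne0$. Let $n\ge2$. The polarization of $P$ along $i_1,\dots,i_n$ is
\[
F(s)=\sum_\sigma\ell_{i_{\sigma(1)}\cdots i_{\sigma(n)}}\,\kappa_n(s_{\sigma(1)},\dots,s_{\sigma(n)}).
\]
For $s'\in(0,\varepsilon)^{n-1}$ and $t\in I$, only the terms with $\sigma(n)=n$ contribute to $F(s',t)$. Hence
\begin{equation}\label{eq:factor}
F(s',t)=F'(s')\,k(t-\max s'),
\end{equation}
for a function $F'$ that equals $\ell_{i_1\cdots i_n}\kappa_{n-1}(s')$ when $s'$ is increasing.

Fix $m$, and consider the arrays with
\begin{equation}\label{eq:order}
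0<r_{1,1}<\dots<r_{n-1,1}<r_{1,2}<\dots<r_{n-1,2}<\dots<r_{n-1,m}<\varepsilon
\end{equation}
and $\kappa_{n-1}(r_{1,b},\dots,r_{n-1,b})\ne0$ for all $b$. By Hypothesis~\ref{hyp}, the set $\{\kappa_{n-1}\ne0\}\cap(0,\delta)^{n-1}$ has positive measure for every $\delta>0$. Choosing the columns in the order $b=m,m-1,\dots,1$, we see that these arrays form a set of positive measure. For almost all of them the functions $\tau_{r_{i,b}}k$ are linearly independent, by Lemma~\ref{lem:translates}. We can then find bounded functions $g_b$ supported in $I$ such that
\[
\int_Ik(t-r_{i,b'})\,g_b(t)\dd t=1_{\{b=b'\}}\qquad\text{for all }i,b,b' .
\]
By \eqref{eq:factor} and \eqref{eq:order},
\[
C_{b_1\cdots b_n}=F'(r_{1,b_1},\dots,r_{n-1,b_{n-1}})\,1_{\{b_n=\max_{i<n}b_i\}} .
\]
The diagonal entries are non-zero, so Lemma~\ref{lem:criterion} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
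For kernels of associative type, $G^N(k)$ consists of all elements of $T^N(V)$ with constant term $1$, so (i) is immediate. For the other two types, (i) is part of Proposition~\ref{prop:jordan}. Propositions~\ref{prop:jordan}, \ref{prop:fss} and \ref{prop:infinite} give $\rho_N\ge\dim G^N(k)$ in all cases, and Lemma~\ref{lem:reduction} yields (ii). A submersion is an open map, and a polynomial that vanishes on a non-empty open subset of $G^N(k)$ vanishes on all of it.
\end{proof}

\section{The Volterra signature as an expected signature}\label{sec:positive}

Theorem~\ref{thm:main} shows that for most kernels the set of Volterra signatures is not constrained by any equation. In this section we identify the kernels for which it is constrained by the one-sided form of \eqref{eq:shuffle}. We then compute the defect in the simplest of these inequalities.

\subsection{Shuffle inequalities}

The relevant kernels were introduced by Cl\'ement and Nohel.

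\begin{defn}
The kernel $k$ is \emph{completely positive} on $[0,T]$ if, for every $\lambda\ge0$, the solutions of
\[
\mathsf s_\lambda+\lambda\,k*\mathsf s_\lambda=1,\qquad \mathsf r_\lambda+\lambda\,k*\mathsf r_\lambda=k
\]
are non-negative on $[0,T]$.
\end{defn}

By \cite[Theorem~2.2]{CN}, a non-zero $k\in L^1(0,T)$ is completely positive if and only if there are $\alpha\ge0$ and a non-negative, non-increasing $\bar\nu\in L^1(0,T)$ such that
\begin{equation}\label{eq:first-kind}
\alpha k+\bar\nu*k=1\qquad\text{on }(0,T).
\end{equation}
We extend $\bar\nu$ by zero beyond $T$, and let $\nu$ be the measure on $(0,T]$ with $\nu((h,T])=\bar\nu(h)$ for almost every $h\in(0,T)$.

\begin{example}\label{ex:cp}
Every non-zero completely monotone kernel is completely positive (see \cite{CN,GLS}). This covers positive sums of decaying exponentials, and the kernels $e^{-\lambda t}k_\beta(t)$ with $\lambda\ge0$ and $0<\beta\le1$. For $k(t)=e^{-\lambda t}$ we have $\alpha=1$ and $\bar\nu=\lambda$ on $(0,T)$. For $k=k_\beta$ with $\beta<1$ we have $\alpha=0$ and $\bar\nu=k_{1-\beta}$ on $(0,T)$.
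\end{example}

\begin{thm}\label{thm:positive}
Let $k$ satisfy Hypothesis~\ref{hyp} and fix $d\ge1$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item One of the kernels $k$ and $-k$ is completely positive on $[0,T]$.
\item For every path $x$ in $\RR^d$ there is a random Lipschitz path $X$, with integrable signature coordinates, such that $\bS(x)=\EE[\Sig(X)]$.
\item For every path $x$ in $\RR^d$ and every $\ell$, we have $\la\ell\shuffle\ell,\bS(x)\ra\ge\la\ell,\bS(x)\ra^2$.
\item For every real $h\in L^\infty(0,T)$, the continuous solution $y^h$ of $y=1+k*(hy)$ satisfies $y^h(T)\ge0$.
\end{enumerate}
If $k$ is completely positive, let $\eta$ be the subordinator with drift $\alpha$ and L\'evy measure $\nu$, and let $\zeta=\inf\{v:\eta_v\ge T\}$. Then in (ii) one can take
\begin{equation}\label{eq:X}
X_u=\int_{\zeta-u}^{\zeta}\dot x_{T-\eta_v}\dd v,\qquad0\le u\le\zeta .
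\end{equation}
\end{thm}

\begin{rem}
If $\alpha=1$, the path \eqref{eq:X} is obtained from $x$ by deleting the time intervals over which $T-\eta$ jumps and concatenating what is left. Weighting the past by $k$ thus amounts to forgetting random pieces of it. For $k(t)=e^{-\lambda t}$, everything older than an exponential time is deleted, and one recovers the conversion formula of \cite[Section~2.4]{HHPT}.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Replacing $k$ by $-k$ has the same effect as replacing $x$ by $-x$ and $h$ by $-h$. All four statements are therefore invariant under this change.

\emph{(i) implies (ii).} Let $k$ be completely positive, and let $U(\dd s)=\int_0^\infty\mathbb P(\eta_v\in\dd s)\dd v$ be the potential measure of $\eta$. Its Laplace transform is the reciprocal of the Laplace exponent
\[
\alpha z+\int(1-e^{-zh})\,\nu(\dd h)=z\Big(\alpha+\int_0^\infty e^{-zh}\bar\nu(h)\dd h\Big).
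\]
Hence $\alpha U+\bar\nu*U$ is Lebesgue measure. Convolving with $k$ and using \eqref{eq:first-kind} gives $U([0,t])=\int_0^tk$ for $t<T$. That is, $U(\dd s)=k(s)\dd s$ on $[0,T)$.

Let $f$ be a bounded Borel version of $s\mapsto\dot x_{T-s}$, extended by zero on $[T,\infty)$. By the independence and stationarity of the increments of $\eta$,
\begin{align*}
\EE\int_{0<v_1<\dots<v_n}f(\eta_{v_1})\cdots f(\eta_{v_n})\dd v
&=\int f(h_1)f(h_1+h_2)\cdots f(h_1+\dots+h_n)\prod_{j=1}^nU(\dd h_j)\\
&=\int\kappa_n(s)f(s_1)\cdots f(s_n)\dd s .
\end{align*}
The same computation with $|f|$ justifies the use of Fubini's theorem, and $\EE\zeta=U([0,T))<\infty$. The random tensor on the left is level $n$ of $\Sig(X)^*$. Thus $\EE[\Sig(X)]=\bR(f)^*=\bS(x)$.

\emph{(ii) implies (iii).} By \eqref{eq:shuffle}, the difference of the two sides is the variance of $\la\ell,\Sig(X)\ra$.

\emph{(iii) implies (iv).} Take $\dot x=he_1$. The shuffle algebra of words in the letter $1$ is isomorphic to $\RR[\xi]$, with the word $w_n$ of length $n$ corresponding to $\xi^n/n!$. The polynomial $\sum_{n\le2m}\xi^n/n!$ is positive on $\RR$, so it is a sum of squares. By (iii), $\sum_{n\le2m}\bS^{w_n}(x)\ge0$. These are the Picard iterates for $y^h(T)$. They converge, because $y\mapsto k*(hy)$ is a contraction for the norm $\sup_te^{-ct}|y(t)|$ when $c$ is large.

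\emph{(iv) implies (i).} Delaying $h$ by $T-t$ shows that $y^h(t)\ge0$ for all $t\in[0,T]$ and all $h$. We first determine the sign of $k$. For a constant $\mu\in\RR$ and $0<\delta<T$, set
\[
m(\mu,\delta)=|\mu|\int_0^\delta y^\mu(t)\dd t .
\]
We claim that $m(\cdot,\delta)$ is unbounded. Convolve the equation for $y^\mu$ with $y^{-\mu}$, convolve the equation for $y^{-\mu}$ with $y^\mu$, and add. This gives
\[
2\,y^\mu*y^{-\mu}=1*(y^\mu+y^{-\mu}).
\]
All these functions are non-negative. If $m(\cdot,\delta)\le C$, integration over $(0,\delta)$ therefore yields $\frac\delta2\int_0^{\delta/2}y^\mu\le2C^2\mu^{-2}$. Then $1=y^\mu-\mu\,k*y^\mu$ tends to zero in $L^1(0,\delta/2)$ as $\mu\to\infty$, which is absurd. The claim follows.

We can thus choose $\delta_j\to0$ and numbers $\mu_j$ of a common sign with $m_j:=m(\mu_j,\delta_j)\to\infty$. After replacing $k$ by $-k$ if necessary, $\mu_j>0$. The function $\varphi_j=m_j^{-1}\mu_jy^{\mu_j}1_{(0,\delta_j)}$ is a probability density on $(0,\delta_j)$, so $k*\varphi_j\to k$ in $L^1(0,T)$. For $h=\mu_j1_{(0,\delta_j)}$ we have $0\le y^h=1+m_j\,k*\varphi_j$. Dividing by $m_j$ and letting $j\to\infty$ shows that $k\ge0$.

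Now fix $\lambda\ge0$. We have $\mathsf s_\lambda=y^{-\lambda}\ge0$. For $\delta$ so small that $\delta^{-2}>\lambda$, take
\[
h=-\lambda+\delta^{-2}1_{(0,\delta)},\qquad g=\delta^{-2}1_{(0,\delta)}\,y^h .
\]
Since $k\ge0$, we have $y^h\ge1$ on $(0,\delta)$. Hence $g\ge0$ and $\int g\ge\delta^{-1}$. The equation for $y^h$ reads $y^h+\lambda\,k*y^h=1+k*g$, so by uniqueness
\[
0\le y^h=\mathsf s_\lambda+\mathsf r_\lambda*g .
\]
Dividing by $\int g$ and letting $\delta\to0$ gives $\mathsf r_\lambda\ge0$.
\end{proof}

\subsection{The defect at level two}

Define the \emph{shuffle defect} of a path by
\[
\cD(x)=\sum_{i=1}^d\Big(2\,\bS^{ii}(x)-\bS^i(x)^2\Big).
\]
It vanishes identically for constant kernels. For completely positive kernels it is a non-local energy of the memory state. The computation below is the chain rule for non-local time derivatives that is familiar from the theory of Volterra equations (see \cite[Chapter~18]{GLS}).

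\begin{prop}\label{prop:energy}
Let $k$ be completely positive. Set $z_t=\int_0^tk(t-r)\dd x_r$ for $t\in[0,T]$, and $z_t=0$ for $t<0$. Then
\begin{equation}\label{eq:energy}
\cD(x)=\int_0^Tk(T-t)\int_{(0,T]}|z_t-z_{t-h}|^2\,\nu(\dd h)\dd t .
\end{equation}
\end{prop}

\begin{proof}
We may take $d=1$, so that $\bS^1=z_T$ and $\bS^{11}=(k*(z\dot x))(T)$. For $u\in C^1((-\infty,T])$ vanishing on $(-\infty,0]$, set
\[
(\cL u)_t=\alpha\dot u_t+\int(u_t-u_{t-h})\,\nu(\dd h)=\alpha\dot u_t+(\bar\nu*\dot u)(t).
\]
By \eqref{eq:first-kind} we have $k*\cL u=u$. Suppose first that $\dot x\in C_c^\infty(0,T)$. Then $\dot z=k*\ddot x$, and so $\cL z=\dot x$. Since $z_t^2-z_{t-h}^2=2z_t(z_t-z_{t-h})-(z_t-z_{t-h})^2$, we get
\[
\cL(z^2)_t=2z_t\dot x_t-\int(z_t-z_{t-h})^2\,\nu(\dd h).
\]
Convolving with $k$ and evaluating at $T$ gives \eqref{eq:energy}.

In general, choose uniformly bounded $\dot x^j\in C_c^\infty(0,T)$ converging to $\dot x$ almost everywhere. By dominated convergence, $z^j\to z$ pointwise, $\cD(x^j)\to\cD(x)$, and $\cD(x^j-x^l)\to0$ as $j,l\to\infty$. By the smooth case, the functions $(t,h)\mapsto z^j_t-z^j_{t-h}$ form a Cauchy sequence in $L^2(k(T-t)\dd t\,\nu(\dd h))$. They therefore converge in this space to their pointwise limit, and \eqref{eq:energy} follows.
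\end{proof}

\section{Applications}\label{sec:applications}

We apply the preceding results to three questions: which paths have trivial Volterra signature, what happens for Brownian drivers, and how time augmentation affects the identities.

\subsection{Paths with trivial Volterra signature}

For constant kernels, the paths with trivial signature are the tree-like ones \cite{HL}, and no finite number of levels suffices to recognize them. For the kernels below there is no such cancellation, and two levels are enough.

\begin{thm}\label{thm:null}
Assume one of the following:
\begin{enumerate}[label=(\alph*)]
\item $k$ is completely positive and not constant;
\item $k=k_\beta$ with $1<\beta\le3$;
\item $k$ is of Jordan type.
\end{enumerate}
Then $\cD(x)\ne0$ for every non-constant Lipschitz path $x$. Consequently $\bS(x)=1$ if and only if $x$ is constant. Moreover, for non-constant $x$, the tensor $\pi_{\le2}\bS(x)$ is not the truncated classical signature of any path.
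\end{thm}

\begin{proof}
The last two assertions follow from the first and \eqref{eq:shuffle}.

(a) We first show that $k$ has full support in $[0,T]$. We have $k=\mathsf r_1+k*\mathsf r_1$ with $k,\mathsf r_1\ge0$. By induction, $k$ dominates every convolution power of $\mathsf r_1$. By Hypothesis~\ref{hyp}, the support of $\mathsf r_1$ contains arbitrarily small positive numbers. The support of $k$ contains all their multiples in $(0,T)$, so it equals $[0,T]$.

Since $k$ is not constant, \eqref{eq:first-kind} shows that $\nu\ne0$. Pick $h>0$ in the support of $\nu$. If $\cD(x)=0$, then \eqref{eq:energy} and the continuity of $z$ give $z_t=z_{t-h}$ for all $t\in[0,T]$. Iterating yields $z=0$. By \eqref{eq:first-kind}, $x=\alpha z+\bar\nu*z=0$.

(b) It suffices to show that $\cD(x)<0$ for non-constant scalar paths. We may take $k(t)=t^\gamma$ with $\gamma=\beta-1\in(0,2]$. With $f(s)=\dot x_{T-s}$, extended by zero, and $g(u)=e^{\beta u}f(e^u)\in L^1(\RR)$, we have
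\begin{align*}
-\cD(x)&=\iint f(s)f(t)\big(s^\gamma t^\gamma-\min(s,t)^\gamma|t-s|^\gamma\big)\dd s\dd t\\
&=\iint g(u)g(v)\Big(1-\big(1-e^{-|u-v|}\big)^\gamma\Big)\dd u\dd v .
\end{align*}
The function $\psi(u)=2e^{-|u|}-e^{-2|u|}$ takes values in $(0,1]$, and its Fourier transform
\[
\widehat\psi(\xi)=\frac4{1+\xi^2}-\frac4{4+\xi^2}
\]
is strictly positive. Since $0<\gamma/2\le1$, the binomial series gives
\[
1-\big(1-e^{-|u|}\big)^\gamma=1-(1-\psi(u))^{\gamma/2}=\sum_{j\ge1}c_j\psi(u)^j,
\]
with $c_j\ge0$, $\sum_jc_j=1$ and $c_1=\gamma/2$. Each power $\psi^j$ is positive definite. Hence
\[
-\cD(x)\ge\frac\gamma{4\pi}\int\widehat\psi(\xi)\,|\widehat g(\xi)|^2\dd\xi>0 .
\]

(c) We may take $a>0$ in \eqref{eq:jordan}. By \eqref{eq:theta}, the substitution $s\mapsto\theta(s)$ turns $\bR(f)$ into the corresponding series for the kernel $k_2$ on $(0,\theta(T))$, evaluated at the function $\tilde f$ with $\tilde f(\theta(s))\theta'(s)=e^{-\lambda s}f(s)$. So (b) applies.
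\end{proof}

\begin{rem}
Non-constancy of $k$ alone is not sufficient. If $k$ is constant on $(0,\varepsilon)$, then every tree-like path that moves only during $[T-\varepsilon,T]$ has trivial Volterra signature.
\end{rem}

\subsection{Brownian drivers}

Let $B$ be a $d$-dimensional Brownian motion and $k\in L^2(0,T)$. Define $\bS(B)$ by \eqref{eq:S}, with multiple It\^o integrals.

\begin{cor}
If $k$ is of associative type, then for every $N$ the random vector $(\bS^w(B))_{1\le|w|\le N}$ has a Lebesgue density.
\end{cor}

\begin{proof}
A random vector in a finite sum of Wiener chaoses has a density unless some non-zero polynomial $H$ vanishes on it almost surely \cite[Theorem~3.1]{NNP}. Suppose that there is such an $H$. Give the coordinate $w$ the weight $|w|$, and let $H_D$ be the part of $H$ of highest weight $D$. By the product formula for multiple integrals, the projection of $H(\bS(B))$ onto the $D$-th chaos is the multiple integral of the symmetric kernel of the functional $\dot x\mapsto H_D(\bS(x))$. This kernel must vanish, which contradicts Theorem~\ref{thm:main}.
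\end{proof}

The need for renormalization in Wong--Zakai limits with singular kernels is pointed out in \cite[Section~1]{HHPT}. Formula \eqref{eq:energy} shows that no choice of approximation avoids it, whether adapted or not.

\begin{cor}\label{cor:WZ}
Let $k=k_\beta$ with $\frac12<\beta<1$, and let $Z_t=\int_0^tk(t-r)\dd B_r$. Almost surely, every sequence of Lipschitz paths $x^j$ such that $k*\dot x^j\to Z$ in measure on $[0,T]$ satisfies $\sum_i\bS^{ii}(x^j)\to+\infty$.
\end{cor}

\begin{proof}
Put $[z]^2=\int_{0<s<t<T}|z_t-z_s|^2(t-s)^{-1-\beta}\dd s\dd t$. By Example~\ref{ex:cp} and Proposition~\ref{prop:energy}, there is $c>0$ such that
\[
2\sum_i\bS^{ii}(x)\ge\cD(x)\ge c\,[k*\dot x]^2
\]
for all Lipschitz $x$. By Fatou's lemma it suffices to show that $[Z]=\infty$ almost surely. We have $\EE|Z_t-Z_s|^2\ge c'(t-s)^{2\beta-1}$ with $c'>0$, so $\EE[Z]^2=\infty$. By the Gaussian zero--one law and Fernique's theorem, a measurable seminorm of a Gaussian process is either almost surely infinite or square integrable. The claim follows.
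\end{proof}

\subsection{Time augmentation}

In learning tasks one usually replaces $x$ by $\widehat x_t=(t,x_t)$, with the letter $0$ standing for time. One input coordinate is then frozen, so new identities may appear. For fractional kernels, Lemmas~\ref{lem:ESS} and \ref{lem:criterion} decide when they do.

\begin{prop}\label{prop:time}
Let $k=k_\beta$. The functionals $x\mapsto\bS^w(\widehat x)$, where $w$ runs over the words with at least one letter different from $0$, are algebraically independent if and only if $\beta$ is irrational.
\end{prop}

\begin{proof}
Write the reversal of $w$ as $0^{a_1-1}i_1\cdots0^{a_n-1}i_n0^c$, with $i_j\ne0$, $a_j\ge1$ and $c\ge0$. Integrating out the time letters shows that $\bS^w(\widehat x)$ is a positive multiple of
\begin{equation}\label{eq:augmented}
\int_{0=s_0<s_1<\dots<s_n<T}(T-s_n)^{c\beta}\prod_{j=1}^n(s_j-s_{j-1})^{a_j\beta-1}f^{i_j}(s_j)\dd s ,
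\end{equation}
which belongs to $\cP_n$.

Let $\beta=p/q$. Take $n=1$, $a_1=q(j+1)$ and $c=ql$ with $0\le j,l\le L$. The weights in \eqref{eq:augmented} are then $(L+1)^2$ polynomials of degree less than $p(2L+1)$. For large $L$ they are linearly dependent, and so are the corresponding coordinates.

Let $\beta$ be irrational. We claim that the functions
\begin{equation}\label{eq:powers}
t\mapsto(t-r)^{a\beta-1}(T-t)^{c\beta},\qquad r\in[0,T/2),\quad a\ge1,\quad c\ge0,
\end{equation}
are linearly independent on $(T/2,T)$. A linear relation has the form $\sum_c(T-t)^{c\beta}h_c(t)=0$, with $h_c$ analytic near $T$. The exponents $c\beta$ are distinct modulo $\mathbb Z$, so non-zero terms would have distinct orders at $T$. Hence every $h_c$ vanishes. In each $h_c$, the same argument at the largest $r$ that occurs, with the exponents $a\beta-1$ and $0$, shows that the terms with this $r$ vanish. The claim follows by induction.

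Now let $P$ be a non-trivial linear combination of the functionals \eqref{eq:augmented} of degree $n$. If $n=1$, the claim with $r=0$ gives $P\ne0$. If $n\ge2$, polarize $P$ along letters $i_1,\dots,i_n$ that occur in it. For $s'\in(0,T/2)^{n-1}$ and $t>T/2$ the polarization is a finite sum
\[
F(s',t)=\sum_{a,c}F'_{a,c}(s')\,(t-\max s')^{a\beta-1}(T-t)^{c\beta}.
\]
For increasing $s'$, some $F'_{a_*,c_*}$ is a non-trivial combination of distinct monomials, with real exponents, in the gaps $s_j-s_{j-1}$. It is analytic and not identically zero, hence non-zero almost everywhere. Take an array as in \eqref{eq:order} with $\varepsilon=T/2$. By the independence of \eqref{eq:powers}, there are bounded $g_b$ supported in $(T/2,T)$ such that
\[
\int(t-r_{i,b'})^{a\beta-1}(T-t)^{c\beta}g_b(t)\dd t=1_{\{b'=b,\ a=a_*,\ c=c_*\}}
\]
for all $i,b,b'$ and all pairs $(a,c)$ in the sum. For almost every such array the hypothesis of Lemma~\ref{lem:criterion} is satisfied, so $P$ is not decomposable. Lemma~\ref{lem:ESS} completes the proof.
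\end{proof}

\begin{thebibliography}{99}

\bibitem{Alf} A.~Alfonsi. Nonnegativity preserving convolution kernels. Application to stochastic Volterra equations in closed convex domains and their approximation. \emph{Stochastic Process. Appl.}, 181, 2025.

\bibitem{AFT} M.~Ali, Q.~Feng, and S.~Tindel. The generalized Volterra signature. arXiv:2611.31967, 2026.

\bibitem{AFS} C.~Am\'endola, P.~Friz, and B.~Sturmfels. Varieties of signature tensors. \emph{Forum Math. Sigma}, 7:e10, 2019.

\bibitem{AH} T.~Ananyan and M.~Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. \emph{J. Amer. Math. Soc.}, 33:291--309, 2020.

\bibitem{BK} Y.~Bruned and F.~Katsetsiadis. Ramification of Volterra-type rough paths. \emph{Electron. J. Probab.}, 28, 2023.

\bibitem{Chen} K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. \emph{Ann. of Math.}, 65:163--178, 1957.

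\bibitem{Chow} W.-L. Chow. \"Uber Systeme von linearen partiellen Differentialgleichungen erster Ordnung. \emph{Math. Ann.}, 117:98--105, 1939.

\bibitem{CN} Ph.~Cl\'ement and J.~A. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. \emph{SIAM J. Math. Anal.}, 12:514--535, 1981.

\bibitem{CHPP} C.~Cuchiero, P.~P. Hager, J.~Pachschw\"oll, and L.~Pelizzari. Stochastic Taylor expansions for Volterra equations and their geometry. arXiv:2611.33047, 2026.

\bibitem{dB} N.~G. de~Bruijn. On some multiple integrals involving determinants. \emph{J. Indian Math. Soc.}, 19:133--151, 1955.

\bibitem{ESS} D.~Erman, S.~V Sam, and A.~Snowden. Big polynomial rings and Stillman's conjecture. \emph{Invent. Math.}, 218:413--439, 2019.

\bibitem{FP} P.~J. Fitzsimmons and J.~Pitman. Kac's moment formula and the Feynman--Kac formula for additive functionals of a Markov process. \emph{Stochastic Process. Appl.}, 79:117--134, 1999.

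\bibitem{GLS} G.~Gripenberg, S.-O. Londen, and O.~Staffans. \emph{Volterra Integral and Functional Equations}. Cambridge University Press, 1990.

\bibitem{GGL} L.~Guo, R.~Gustavson, and Y.~Li. An algebraic study of Volterra integral equations and their operator linearity. \emph{J. Algebra}, 595:398--433, 2022.

\bibitem{HHPT} P.~P. Hager, F.~N. Harang, L.~Pelizzari, and S.~Tindel. The Volterra signature. arXiv:2603.04525, 2026.

\bibitem{HHPT2} P.~P. Hager, F.~N. Harang, L.~Pelizzari, and S.~Tindel. Computational aspects of the Volterra signature. arXiv:2605.18406, 2026.

\bibitem{HL} B.~Hambly and T.~Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. \emph{Ann. of Math.}, 171:109--167, 2010.

\bibitem{HT} F.~Harang and S.~Tindel. Volterra equations driven by rough signals. \emph{Stochastic Process. Appl.}, 142:34--78, 2021.

\bibitem{KMZ} S.~Kopparty, G.~Moshkovitz, and J.~Zuiddam. Geometric rank of tensors and subrank of matrix multiplication. \emph{Discrete Anal.}, 2023.

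\bibitem{LM} A.~D. Lewis and R.~M. Murray. Configuration controllability of simple mechanical control systems. \emph{SIAM J. Control Optim.}, 35:766--790, 1997.

\bibitem{NNP} I.~Nourdin, D.~Nualart, and G.~Poly. Absolute continuity and convergence of densities for random vectors on Wiener chaos. \emph{Electron. J. Probab.}, 18(22), 2013.

\bibitem{SJ} H.~J. Sussmann and V.~Jurdjevic. Controllability of nonlinear systems. \emph{J. Differential Equations}, 12:95--116, 1972.

\bibitem{Tits} J.~Tits. Une classe d'alg\`ebres de Lie en relation avec les alg\`ebres de Jordan. \emph{Indag. Math.}, 24:530--535, 1962.

\end{thebibliography}

\end{document}
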